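# How Much Fatigue Makes Learning Free in Demand Response?

Claude

*Autonomous unpublished manuscript*

*Abstract*—**When a consumer's n-th load reduction is discounted by 1/n, the total cost of learning the consumers' mean reductions is known to tend to zero. Without fatigue it diverges. This paper determines exactly which fatigue curves f make it vanish. For regular curves the condition is f(n) log n → 0, while long plateaus can raise it to f(n) log² n → 0. For smooth curves we also find the optimal regret with its leading constant. A single index algorithm attains all of these results.**

## I. Introduction

A demand response aggregator learns about a consumer only by calling on her, and every call tires her. Kalathil and Rajagopal [1] model this as a bandit in which the $n$-th call to consumer $i$ has mean reward $f(n)\mu_i$, with $f$ known and $\mu_i$ unknown. For $f(n)=1/n$ they bound the cumulative regret after $T$ calls by $O(\sqrt{\log T/T})$. Thus the aggregator eventually recovers everything it lost while learning. For constant $f$, the regret grows at least like $\log T$ [2].

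We ask how much fatigue this recovery needs. Theorem 1 and Corollary 1 give a necessary and sufficient condition, valid for every nonincreasing $f$. Very little fatigue is needed: for regular curves the boundary is $f(n)=1/\log n$.

Theorem 2 gives the exact regret on both sides of the boundary. On the boundary itself, with Bernoulli responses and a unique best consumer $1$, the optimal regret converges to
$$\tfrac12\sum_{i\ne1}(1-\mu_i).$$
The gaps between the means do not appear. For $f(n)=1/\log\log n$, the regret has order $(\log T)^{\mu_2/\mu_1}$, where $\mu_2$ is the second largest mean.

Our algorithm lets each consumer claim the confidence bonus of any future call count, provided she is also charged the fatigue at that count. It therefore explores only where the curve is nearly flat.

*Related work:* Bouneffouf and Féraud [3] study an upper confidence index multiplied by a general known trend, with a bound that grows with $T$. Unknown decreasing rewards are treated in [4], [5], [6]. Seznec et al. [6] obtain logarithmic problem-dependent bounds by comparing over-pulled and under-pulled arms, as we also do. Levine et al. [5] obtain vanishing regret when the reward curves come from a known discrete family and can be identified exactly. The relaxed objective for $f(n)=1/n$ is the Cobb–Douglas example of Berthet and Perchet [7], whose rate is $1/T$ up to logarithms. These works neither locate the boundary nor give the leading constants found here.

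For constant $f$, our index reduces to one of the type introduced by Lai [8], who showed that the Bayes regret then has order $\log^2T$. We use the peeling argument of [9] and the change of measure of [2], [8]. Hu, Zhang and He [10] attain the Cramér–Rao bound for tracking a fixed interior allocation proportion. That is the closest precedent for Theorem 2 when $f$ is a power law. Near our boundary, all proportions but one tend to zero.

## II. Preliminaries and Problem Formulation

There are $N\ge2$ consumers, and the aggregator calls one of them at each of $T$ steps. We write $(i,n)$ for the $n$-th call to consumer $i$. It reveals a reduction $d_{i,n}\in[0,1]$ and earns $f(n)d_{i,n}$, where $f$ is positive and nonincreasing. The reductions are independent. Those of consumer $i$ share a law with mean $\mu_i\in[a,1]$ and variance $\sigma_i^2$. The aggregator knows $f$, $T$ and $a\in(0,1)$.

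The *value* of a call is $v_{i,n}=\mu_if(n)$. An *allocation* is a vector $t$ of nonnegative integers with sum $T$. It *makes* the calls with $n\le t_i$ and *omits* those with $t_i<n\le T$. Put
$$J(t)=\sum_i\sum_{n\le t_i}v_{i,n},\qquad D(t)=\max_{t'}J(t')-J(t).$$
The regret of an algorithm with final allocation $t$ is $R(T,\mu)=\mathbb E\,D(t)$. This is the cost regret of [1], with sums in place of their integral relaxation.

Let $\bar R(T)$ be the average of $R(T,\mu)$ over $\mu\in[a,1]^N$, for Bernoulli reductions. We say that **learning is free** under $f$ if, for every $a$, some algorithm has $\bar R(T)\to0$.

We use three standard facts.

**(F1)** Sample means of i.i.d. variables in $[0,1]$ satisfy Hoeffding's maximal inequality, $\mathbb P(\exists k\ge s:\hat\mu_k\le\mu-y)\le e^{-2sy^2}$. The same bound holds for upward deviations.

**(F2)** Suppose an event $E$ is determined by $n$ Bernoulli samples and independent randomness. If $\mathbb P_\mu(E)\ge\frac12$, then
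$$\mathbb P_{\mu'}(E)\ge\tfrac14\exp\Big(-\frac{2n(\mu-\mu')^2}{\mu'(1-\mu')}\Big).$$
This follows from data processing and the bounds $p\log\frac1q-\log2\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}$.

**(F3)** Let $u\in[-H,H]^N$ have density $\prod_jH^{-1}\cos^2(\pi u_j/2H)$. Suppose the data come from a regular model whose Fisher information matrix is at most $I$ times the identity. The van Trees inequality [11] states that any estimator of $\langle c,u\rangle$ has mean squared error at least $|c|^2/(I+\pi^2/H^2)$.

The letters $c,C$ otherwise denote positive constants that do not depend on $T$.

## III. Scheduling with Complete Information

With known means it is optimal to make the $T$ calls of largest value [1]. Fix such an allocation $t^*$, and let $\tau=\lceil T/N\rceil$. This section measures the cost of departing from $t^*$.

### A. Arbitrary Curves

Let $q_i(s)$ be the $s$-th largest value among calls to consumers other than $i$. For $n\le T$ define
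$$\theta_{i,n}=\frac{q_i(T-n+1)}{f(n)},\qquad \Delta_{i,n}=v_{i,n}-q_i(T-n+1)=f(n)(\mu_i-\theta_{i,n}).$$
The threshold $\theta_{i,n}$ is nondecreasing in $n$ and does not depend on $\mu_i$.

**Proposition 1.** *Let $t$ be an allocation.*

*(i) For each $i$,*
$$D(t)\ge\sum_{n\le t_i}(-\Delta_{i,n})^++\sum_{t_i<n\le T}\Delta_{i,n}^+.$$

*(ii) Suppose the calls have scores $\hat v_{i,n}$, and no call omitted by $t$ scores more than a call made by $t$. Put $Y_{i,n}=|\hat v_{i,n}-v_{i,n}|$. Then*
$$D(t)\le\sum 2Y_{i,n}\,\mathbf 1\{2Y_{i,n}\ge|\Delta_{i,n}|\},\tag{1}$$
*where the sum is over calls made by exactly one of $t$ and $t^*$.*

*Proof.* (i) The best allocation with $t_i=k$ earns $\sum_{s\le T}q_i(s)+\sum_{n\le k}\Delta_{i,n}$. Since $\Delta_{i,n}$ is nonincreasing in $n$, the claim follows. We also see that $\Delta_{i,n}\ge0$ for $n\le t_i^*$ and $\Delta_{i,n}\le0$ for $n>t_i^*$.

(ii) List the calls made only by $t$ as $o_1,o_2,\dots$ by decreasing value, breaking ties by increasing $n$. List those made only by $t^*$ as $u_1,u_2,\dots$ by increasing value, breaking ties by decreasing $n$. Then $D(t)=\sum_kD_k$, where $D_k=v(u_k)-v(o_k)$.

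Write $o_k=(i,t_i^*+s)$, so that $s\le k$. The calls $u_1,\dots,u_k$ are among the $T-t_i^*$ calls that $t^*$ makes to other consumers. Hence $v(u_k)\ge q_i(T-t_i^*-s+1)$, which says $D_k\ge|\Delta(o_k)|$.

Similarly, $u_k=(j,t_j^*-s'+1)$ with $s'\le k$, and $v(o_k)\le q_j(T-t_j^*+s')$. This says $D_k\ge|\Delta(u_k)|$.

Finally, $\hat v(o_k)\ge\hat v(u_k)$ gives $D_k\le Y(o_k)+Y(u_k)$. Charge $D_k$ to whichever of the two calls has the larger $Y$. □

### B. Smooth Curves

Call $f$ *smooth* if, for large arguments, it agrees with a $C^2$ function whose elasticity $\epsilon(x)=-xf'(x)/f(x)$ satisfies
$$\frac{c}{\log x\,\log\log x}\le\epsilon(x)\le C,\qquad \frac{x\epsilon'(x)}{\epsilon(x)}\to0.\tag{2}$$
Examples are $n^{-\alpha}$, $(\log n)^{-\gamma}$ and $1/\log\log n$, with $\alpha,\gamma>0$. Under (2), $f\to0$, the function $x/\epsilon(x)$ is eventually increasing, and $\epsilon(y)\sim\epsilon(x)$ when $y\asymp x$.

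Fix $\mu_1\ge\dots\ge\mu_N$ in $(a,1)$, with all $\sigma_i>0$, and let $T\to\infty$. The relaxed optimum $x_1\ge\dots\ge x_N$ and its multiplier $\lambda$ solve
$$\mu_if(x_i)=\lambda,\qquad\sum_ix_i=T.$$
Define
$$\kappa_i=\frac{x_i}{\epsilon(x_i)},\qquad p_i=\frac{\kappa_i}{\sum_j\kappa_j},\qquad A=\sum_{i\ge2}\frac1{\epsilon(x_i)},$$
$$Q(T,\mu)=\sum_{i=1}^N(1-p_i)\frac{\sigma_i^2f(x_i)}{2\mu_i\,\epsilon(x_i)}.\tag{3}$$
Note that $A\ge c$.

Let $\epsilon_0=(\log T)^{-2}$, and let $n_0$ be the least $n$ with $f(n)\le a^{-3}f(\tau)$. For large $T$, the relaxed optimum of every mean vector in $[a,1]^N$ lies in $[n_0,T]^N$. Moreover,
$$f\asymp\lambda\ \text{ and }\ \epsilon\ge\epsilon_0\ \text{ on }[n_0,T],\qquad \epsilon_0=n_0^{-o(1)}.\tag{4}$$
Indeed, bounded elasticity gives $f(n_0)\le Cf(T)$. Integrating the lower bound in (2) then gives $\log\log n_0\ge c\log\log T$.

Put $\psi_i(z)=\sqrt{\kappa_i}\sum_{j\ne i}p_j(z_i-z_j)$. Since $\kappa_ip_j^2\le\min(\kappa_i,\kappa_j)$,
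$$\sqrt{\kappa_i}\,p_j\,(x_i^{-1/2}+x_j^{-1/2})\le2\sqrt A\qquad(j\ne i).\tag{5}$$
If the $z_j$ are independent and centered, with variances $\sigma_j^2/(\mu_j^2x_j)$, then expanding the squares gives
$$\frac\lambda2\,\mathbb E\sum_i\psi_i(z)^2=Q.\tag{6}$$
Also $Q\asymp\lambda A$. The upper bound follows from (5) and (6). The lower bound holds because $1-p_i\ge\frac12$ for $i\ge2$.

**Proposition 2.** *Let $x'\in[n_0,T]^N$ have sum $T$, and suppose $\mu_i'f(x_i')=\lambda'$ for all $i$. Assume that $\zeta_i=\log(\mu_i'/\mu_i)=o(\epsilon_0)$ for all $i$.*

*(i) We have $x_i'\sim x_i$. If also $\zeta_j=z_j+o(x_j^{-1/2})$ with $z_j=O(x_j^{-1/2})$ for all $j$, then*
$$(x_i'-x_i)/\sqrt{\kappa_i}=\psi_i(z)+o(\sqrt A).$$

*(ii) Under the means $\mu'$, $D(t)=\sum_iG_i(t_i)-o(\lambda)$ uniformly in $t$. Here $G_i\ge0$ does not decrease as $t_i$ moves away from $x_i'$, and for $t_i\sim x_i'$,*
$$G_i(t_i)=(1+o(1))\frac{\lambda(t_i-x_i')^2}{2\kappa_i}+o(\lambda).$$

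*Proof.* (i) By the mean value theorem,
$$\zeta_i-\log\frac{\lambda'}{\lambda}=\int_{x_i}^{x_i'}\frac{\epsilon(x)}x\,dx=\frac{x_i'-x_i}{\tilde\kappa_i},$$
where $\tilde\kappa_i$ is the value of $x/\epsilon(x)$ at an intermediate point. The differences $x_i'-x_i$ sum to zero. Hence $\log(\lambda'/\lambda)=\sum_j\tilde p_j\zeta_j$, with $\tilde p_j=\tilde\kappa_j/\sum_l\tilde\kappa_l$.

It follows that $\epsilon_0|\log(x_i'/x_i)|\le2\max_j|\zeta_j|$. So $x_i'\sim x_i$, $\tilde\kappa_i\sim\kappa_i$ and $\lambda'\sim\lambda$. Now apply (5) to each term of $x_i'-x_i=\sum_{j\ne i}\tilde\kappa_i\tilde p_j(\zeta_i-\zeta_j)$.

(ii) Let $G_i(t_i)$ be the sum of $|\mu_i'f(n)-\lambda'|$ over $t_i<n\le x_i'$ or $x_i'<n\le t_i$. Subtracting $\lambda'$ from every value shows that $J(t)+\sum_iG_i(t_i)$ does not depend on $t$.

For $n\sim x_i'$ the summand is $(1+o(1))\lambda|n-x_i'|/\kappa_i$. Summing gives the stated formula, because $(|t_i-x_i'|+1)/\kappa_i\to0$. Rounding $x'$ to an allocation shows that $\min_t\sum_iG_i(t_i)=o(\lambda)$. □

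The argument is pathwise, so it also applies to random $\mu'$, with $o_P$ and $O_P$ in place of $o$ and $O$.

## IV. Learning Algorithm

Let $\hat\mu_{i,n}$ be the mean of the first $n$ reductions of consumer $i$, with $\hat\mu_{i,0}=1$. Let $[y]$ be the point of $[a,1]$ nearest to $y$. The index of call $(i,n)$ is
$$g_i(n)=\max_{n\le m\le T}f(m)\big[\hat\mu_{i,n-1}+b(n,m)\big],\qquad b(n,m)=\min\Big\{1,\,2\sqrt{\tfrac{\log(m/n)}n}\Big\}.$$

**Algorithm 1** Look-Ahead Index

```
1) Set n_i ← 1 for every consumer i.
2) Call a consumer i with the largest g_i(n_i), and observe her reduction.
3) Set n_i ← n_i + 1 and update her index.
4) Stop after T calls. Otherwise return to step 2.
```

For the analysis, define
$$\hat v_{i,n}=\min_{k\le n}g_i(k),\qquad \xi_{i,n}=\hat\mu_{i,n-1}-\mu_i,$$
$$\beta_n=\max_{n\le m\le T}\Big\{b(n,m)-a\Big(\frac{f(n)}{f(m)}-1\Big)\Big\}\ge0.$$

**Lemma 1.** *(i) The allocation of Algorithm 1 and the scores $\hat v$ satisfy the hypothesis of Proposition 1(ii).*

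*(ii) For this allocation and for $t^*$, omitted calls have $f(n)\le f(\tau)/a$ and made calls have $f(n)\ge af(\tau)$.*

*(iii) $Y_{i,n}\le f(n)(\beta_n+W_{i,n}/\sqrt n)$, where $\mathbb P(W_{i,n}\ge y)\le C(1+y)^{-4}$ for $y\ge0$, with $C$ absolute.*

*Proof.* (i) Let $(i,n)$ be made and $(j,m)$ omitted, and let $k\le n$. When $(i,k)$ was made, the next call to $j$ had some number $l\le m$. So $g_i(k)\ge g_j(l)\ge\hat v_{j,m}$.

(ii) Both $v_{i,n}$ and $\hat v_{i,n}$ lie in $[af(n),f(n)]$. So in either allocation, a made call numbered $n$ and an omitted call numbered $m$ satisfy $f(n)\ge af(m)$. Some call numbered $\tau$ is made, which proves the first claim. For the second, either some call numbered $\tau$ is omitted, or all counts equal $\tau$.

(iii) Drop the subscript $i$. For $y\ge a$ and $n\le m\le T$,
$$f(m)(y+b(n,m))-f(n)y\le f(m)\beta_n\le f(n)\beta_n.\tag{7}$$
Taking $y=\mu+\xi_n^+$ gives $\hat v_n\le f(n)(\mu+\xi_n^++\beta_n)$. Taking $m=n$ in each $g(k)$ with $k\le n$ gives $\hat v_n\ge f(n)(\mu-Z)$, where
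$$Z=\max_{k\le n}\Big(-\xi_k-2\sqrt{\log(n/k)/k}\Big)^+.$$

The term $k=1$ is zero. Group the others into ranges $s/2<k\le s$, with $s=n2^{-r}$ and $r\ge0$. In such a range $k-1\ge s/4$, and the square root term is at least $2\sqrt{r\log2/s}$. By (F1),
$$\mathbb P(\sqrt nZ\ge y)\le\sum_{r\ge0}4^{-r}\exp(-y^22^{-r-1})\le Cy^{-4}.$$
Also $\mathbb P(\sqrt n\,\xi_n^+\ge y)\le3e^{-y^2}$. Take $W=\sqrt n\max(Z,\xi_n^+)$. □

### A. When Learning Is Free

Let $\delta(n,m)=\min\{1,\sqrt{\log(em/n)/n}\}$. Given $\rho\ge1$ and an integer $S$, let $h$ be the least $n$ with $f(n)\le\rho f(S)$. Define
$$w_n=\max\big\{\delta(n,m):\ n\le m\le S,\ \ f(n)\le(1+\rho\,\delta(n,m))f(m)\big\},\tag{8}$$
$$\Phi_\rho(S)=\sum_{n=h}^Sf(n)\,w_n^2.$$
The choice $m=n$ shows that $w_n^2\ge1/n$. A much larger value means that $f$ stays nearly flat long after $n$.

**Theorem 1.** *Let $f$ be any positive nonincreasing curve.*

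*(i) With $\rho=2a^{-3}$ and an absolute constant $C$, Algorithm 1 satisfies, for every $T$,*
$$\bar R(T)\le\frac{CN}{1-a}\max_{T/N\le S\le T}\Phi_\rho(S).$$

*(ii) Let $\rho\ge1$ and $a\le1/(1200\rho^6)$. There is $c=c(N,\rho)>0$ such that every algorithm satisfies, for every $S$,*
$$\max_{h\le T\le NS}\bar R(T)\ge c\,\Phi_\rho(S).$$

*Proof of (i).* Let $S$ be the largest $m\le T$ with $f(m)\ge a^2f(\tau)/2$. Then $S\ge\tau$. By Lemma 1(ii), every call in (1) has $af(\tau)\le f(n)\le f(\tau)/a$, and so $h\le n\le S$.

For such $n$, let $m$ attain $\beta_n$. Since $\beta_n\ge0$ and $b\le\min(1,2\delta)$,
$$f(n)/f(m)\le1+b(n,m)/a\le\min\{2/a,\ 1+\rho\,\delta(n,m)\}.$$
Thus $m\le S$ and $m$ is admissible in (8). This gives $\beta_n\le2w_n$, and so $Y_{i,n}\le f(n)w_n(2+W_{i,n})$.

By Lemma 1(iii), the term $(i,n)$ of (1) has expectation at most
$$Cf(n)w_n\big(1+|\mu_i-\theta_{i,n}|/w_n\big)^{-3}.$$
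Since $\theta_{i,n}$ does not depend on $\mu_i$, the average over $\mu_i$ is at most $Cf(n)w_n^2/(1-a)$. Sum over $i$ and $n$. □

*Proof of (ii).* Put $\eta=1/(600\rho^5)$, so that $a\le\eta/(2\rho)$. Condition on $\mu_2,\dots,\mu_N\in[\eta,2\eta]$, an event of probability at least $\eta^{N-1}$. Write $\mu,q,\theta_n$ for $\mu_1,q_1,\theta_{1,n}$, and let $\mu_+=\max_{j\ge2}\mu_j$. With $s'=\lceil s/(N-1)\rceil$, counting calls gives
$$\max\{\eta f(s'),\ \mu_+f(s)\}\le q(s)\le\mu_+f(s').\tag{9}$$

Proposition 1(i) gives $\int_a^1R\,d\mu\ge\sum_{n\le T}f(n)(O_n+U_n)$, where
$$O_n=\int_a^1(\theta_n-\mu)^+\,\mathbb P_\mu(t_1\ge n)\,d\mu,\qquad U_n=\int_a^1(\mu-\theta_n)^+\,\mathbb P_\mu(t_1<n)\,d\mu.$$
The event $\{t_1<n\}$ involves only the first $n-1$ reductions of consumer 1. So if $\eta/\rho\le\mu'\le\frac12$ and $|\mu'-\mu|\le5\rho^2\eta w$, then (F2) shows that
$$\mathbb P_\mu(t_1\ge n)\ge\tfrac12\quad\text{or}\quad\mathbb P_{\mu'}(t_1<n)\ge\tfrac14e^{-nw^2/6}.\tag{10}$$

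*Step 1: the cost of estimation.* Take $T=(N-1)S+h-1$. For $h\le n\le S$ and $s=T-n+1$, we have $s'\in[h,S]$. By (9), $\theta_n\in[\eta/\rho,2\rho\eta]$.

Apply (10) with $w=n^{-1/2}$, $\mu=\theta_n-y$ and $\mu'=\theta_n+y$, for $0\le y\le\eta w/(2\rho)$. Integrating against $y\,dy$ gives $O_n+U_n\ge c/n$. Therefore
$$\bar R(T)\ge c\sum_{n=h}^Sf(n)/n.\tag{11}$$

Let $m_n$ attain (8), and put $L_n=\log(m_n/n)$. Call $n\in[h,S]$ *long* if $m_n\ge4096Nn$. All other $n$ have $w_n^2\le C/n$ and are covered by (11). It remains to treat the long $n$, if there are any.

*Step 2: a common horizon.* Choose a long $n_*$ that minimizes $w_n/m_n$, and write $w_*,m_*$ for its values. For every long $n$,
$$m_*^{-3/2}\le\frac{w_*}{m_*}\le\frac{w_n}{m_n}\le\sqrt{1+L_n}\;n^{-3/2}e^{-L_n}\le n^{-3/2}e^{-L_n/2}.$$
So $m_*\ge ne^{L_n/3}$. The integer $k_n=\lfloor\min(m_n,m_*)/4\rfloor$ therefore satisfies
$$k_n\ge ne^{L_n/3}/8\ge2n,\qquad k_nw_*/m_*\le w_n/4.\tag{12}$$

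Draw $T$ uniformly from the integers in $(m_*/2,m_*]$. These lie in $[h,S]$. For $m_*/4<s\le m_*$ we have $s'\ge n_*$, so (9) gives
$$\mu_+f(m_*)\le q(s)\le\mu_+f(n_*).$$
Hence $\log q$ falls by at most $\rho w_*$ over this range. Each of its increments lies between $T-k_n+1$ and $T$ for at most $k_n$ values of $T$. Thus
$$\mathbb E\log\frac{q(T-k_n+1)}{q(T)}\le\frac{2k_n\rho w_*}{m_*}\le\frac{\rho w_n}2.$$

Call a long $n$ *good* if this logarithm is at most $\rho w_n$. Each long $n$ is good with probability at least $\frac12$. For good $n$, (8) gives $\log(\theta_{k_n}/\theta_n)\le2\rho w_n$. Both thresholds lie in $[\eta/\rho,2\rho\eta]$, so
$$\theta_{k_n}-\theta_n\le4\rho^2\eta w_n.$$

*Step 3: the cost of exploration.* For good $n$, apply (10) with $w=w_n$, $\mu=\theta_n-y$ and $\mu'=\theta_{k_n}+y$, for $0\le y\le\eta w_n/(2\rho)$. Under $\mu'$, stopping before call $n$ omits every call from $n$ to $k_n$, and $\mu'$ exceeds each of their thresholds by at least $y$. By (12),
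$$\sum_{k=n}^{k_n}(nk)^{-1/2}\ge\tfrac12\sqrt{k_n/n}\ge\tfrac16e^{L_n/6}.$$
Since $nw_n^2\le1+L_n$, this sum offsets the exponential in (10). Integrating against $y\,dy$ gives
$$O_n+\sum_{k=n}^{k_n}\frac{U_k}{\sqrt{nk}}\ge c\,w_n^2.$$

Sum over good $n$ and use $\sum_{n\le k}(nk)^{-1/2}\le2$. As $f$ varies by at most a factor $\rho$ on $[h,S]$, we obtain $\int_a^1R\,d\mu\ge c\sum_{n\text{ good}}f(n)w_n^2$. Averaging over $T$ and the other means, some $T\in[h,S]$ has
$$\bar R(T)\ge c\sum_{n\text{ long}}f(n)w_n^2.$$
Together with (11), this proves (ii). □

**Corollary 1.** *(i) Learning is free if and only if $\Phi_\rho(S)\to0$ as $S\to\infty$ for every $\rho\ge1$. In that case Algorithm 1 has $\bar R(T)\to0$.*

*(ii) The condition $f(n)\log n\to0$ is necessary, and $f(n)\log^2n\to0$ is sufficient.*

*(iii) If $f(n)\log n$ is eventually monotone, learning is free if and only if $f(n)\log n\to0$.*

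*(iv) If $f$ is constant on each block $(2^{2^{k-1}},2^{2^k}]$, learning is free if and only if $f(n)\log^2n\to0$.*

*Proof.* (i) If $f\to0$, then $h\to\infty$ with $S$, and Theorem 1 gives both directions. Otherwise $\Phi_2(S)\to\infty$, and learning is not free by Theorem 1(ii).

(ii) Sufficiency follows from $\Phi_\rho(S)\le\rho f(S)\log^2(eS)$. For necessity, put $\Gamma(S)=f(S)\sum_{n\le S}1/n$ and $\Gamma(0)=0$. With $\rho=2$,
$$\Gamma(S)\le\Phi_2(S)+\tfrac12\Gamma(h-1).$$
If $\Phi_2\to0$, induction shows that $\Gamma$ is bounded. Then $h\to\infty$ and $\limsup\Gamma\le\frac12\limsup\Gamma$, so $\Gamma\to0$.

(iii) Suppose $f(n)\log n$ eventually decreases to zero. For large $S$ and $h\le n\le m$, we have $f(n)/f(m)\ge1+L/\log n$, where $L=\log(m/n)$. Admissibility in (8) forces $L/\sqrt{1+L}\le\rho\log n/\sqrt n$, so $L\le1$. Hence $\Phi_\rho(S)\le2\rho f(S)\log(eS)\to0$.

(iv) For $S=2^{2^k}$, the choice $m=S$ is admissible for all $\sqrt S<n\le S$. So $\Phi_\rho(S)\ge cf(S)\log^2S$. □

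### B. The Exact Regret

**Theorem 2.** *Let $f$ be smooth, let $\mu\in(a,1)^N$ with all $\sigma_i>0$, and let $Q$ be given by (3).*

*(i) Algorithm 1 satisfies $R(T,\mu)\sim Q(T,\mu)$.*

*(ii) For Bernoulli reductions, every algorithm satisfies, for every $H>0$,*
$$\liminf_{T\to\infty}\ \sup_{\mu':\,|\mu_i'-\mu_i|\le H\sigma_i/\sqrt{x_i}\ \forall i}\ \frac{R(T,\mu')}{Q(T,\mu)}\ \ge\ \frac1{1+\pi^2/H^2}.$$

Since $H$ is arbitrary, no algorithm improves the leading constant throughout these shrinking neighborhoods of $\mu$.

*Proof of (i).* We first find $D(t)$ in probability, and then prove uniform integrability. For $n\ge n_0$, (4) gives
$$\beta_n\le\max_{L\ge0}\big(2\sqrt{L/n}-a\epsilon_0L\big)=\frac1{a\epsilon_0n}=O(n^{-0.9}).\tag{13}$$

*Step 1: the scores.* Let $\mathcal E$ be the event that, for all $i$, all $k\ge n_0$ and all $k\le n\le k+k^{0.7}$,
$$|\xi_{i,k}|\le k^{-0.45},\qquad|\xi_{i,n}-\xi_{i,k}|\le k^{-0.55}.$$
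The quantity $(n-1)(\xi_{i,n}-\xi_{i,k})$ is a sum of $n-k$ centered reductions, minus $(n-k)\xi_{i,k}$. So (F1) and a union bound give $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, every $n\le T$ with $f(n)\le a^{-2}f(\tau)$ satisfies
$$\hat v_{i,n}=f(n)\big(\mu_i+\xi_{i,n}+O(n^{-0.55})\big).\tag{14}$$
The upper bound follows from (7) and (13). For the lower bound we check each $k\le n$, using $g_i(k)\ge f(k)\max(a,\mu_i+\xi_{i,k})$.

- If $k<n_0$, then $g_i(k)\ge af(k)>f(n)$.
- If $k\ge n_0$ and $n>k+k^{0.7}$, then $f(k)/f(n)\ge1+\epsilon_0k^{-0.3}/2$. By (4), this outweighs the errors of size $k^{-0.45}$, so $g_i(k)\ge f(n)(\mu_i+\xi_{i,n})$.
- For the remaining $k$, we have $\xi_{i,k}=\xi_{i,n}+O(n^{-0.55})$.

*Step 2: the allocation.* By Lemma 1(ii), every $t_i$ tends to infinity and $f(t_i+1)\le f(\tau)/a$. Also $f(t_i)/f(t_i+1)=1+O(1/t_i)$. So (14) applies at both $t_i$ and $t_i+1$.

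Put $\lambda'=\min_j\hat v_{j,t_j}$. Lemma 1(i) gives $\hat v_{i,t_i+1}\le\lambda'\le\hat v_{i,t_i}$. Hence, on $\mathcal E$,
$$\mu_i':=\lambda'/f(t_i)=\mu_i+\xi_{i,t_i}+O(t_i^{-0.55}).$$
In particular $\log(\mu_i'/\mu_i)=O(n_0^{-0.45})=o(\epsilon_0)$. Proposition 2(i), with $x'=t$, gives $t_i/x_i\to1$ uniformly on $\mathcal E$. Kolmogorov's maximal inequality then gives $\xi_{i,t_i}=\xi_{i,\lceil x_i\rceil}+o_P(x_i^{-1/2})$.

Let $z_i=\xi_{i,\lceil x_i\rceil}/\mu_i$. Apply Proposition 2(i) to $\mu'$, and Proposition 2(ii) to the true means. This yields
$$D(t)=X+o_P(\lambda A),\qquad X=\frac\lambda2\sum_i\psi_i(z)^2.$$
By (6), $\mathbb EX\sim Q\asymp\lambda A$. By (5) and (F1), $X/(\lambda A)$ is bounded in $L^2$. It now suffices to prove $\|D(t)\|_{3/2}=O(\lambda A)$.

*Step 3: uniform integrability.* Put $\nu_1=\kappa_2$ and $\nu_i=\kappa_i$ for $i\ge2$. We claim that
$$|\Delta_{i,n}|\ge c\lambda\min\big\{(|n-x_i|-2N)^+/\nu_i,\ \epsilon_0\big\}.\tag{15}$$

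The calls $(j,n)$ of value at least $\lambda$ are those with $n\le x_j$. There are between $T-N$ and $T$ of them, so $|t_j^*-x_j|\le N$. On $[x_j/2,2x_j]$, the slope of $\mu_jf$ has order $\lambda/\kappa_j$. So moving $l$ steps from $t_j^*$ or $t_j^*+1$ changes $v_{j,n}$ by at least $c\lambda\min(l/\kappa_j,\epsilon_0)$.

The sequence $\Delta_{i,n}$ changes sign between $t_i^*$ and $t_i^*+1$. It is the sum of the two nonincreasing terms $v_{i,n}$ and $-q_i(T-n+1)$. If $n$ is $l$ steps from the nearer of $t_i^*$ and $t_i^*+1$, then $|\Delta_{i,n}|$ is at least the change in either term over those steps.

The first term proves (15) for $i\ge2$. For $i=1$, use the second. At least $(l+1)/N$ of the $l+1$ values of $q_1$ involved belong to a single consumer $j\ge2$. They are consecutive calls ending at $t_j^*$ or starting at $t_j^*+1$, and $\kappa_j\le\kappa_2$. This proves (15).

By (1), Lemma 1, (13) and Minkowski's inequality,
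$$\|D(t)\|_{3/2}\le C\lambda\sum_i\sum_{n=n_0}^Tn^{-1/2}\big(1+\sqrt n\,|\Delta_{i,n}|/\lambda\big)^{-5/3}.$$
Terms for which the minimum in (15) is at least $\epsilon_0/3$ contribute $O(\lambda\epsilon_0^{-5/3}n_0^{-1/3})=o(\lambda)$. The other terms have $|n-x_i|\le x_i/2$. For each $i$ they contribute at most
$$C\lambda x_i^{-1/2}\big(1+\nu_ix_i^{-1/2}\big)\le C\lambda A.\qquad\square$$

*Proof of (ii).* Draw $u$ from the density in (F3). Put $z_i=u_i\sigma_i/(\mu_i\sqrt{x_i})$ and $\mu_i'=\mu_i(1+z_i)$, and let $x'$ be the relaxed optimum for $\mu'$. Write $\psi_i(z)=\langle c_i,u\rangle$. By (6), $\frac\lambda2\sum_i|c_i|^2=Q$.

By Proposition 2(i), uniformly in $u$,
$$(x_i'-x_i)/\sqrt{\kappa_i}=\psi_i(z)+o(\sqrt A).$$
By (5), both the left side and $\psi_i(z)$ have absolute value at most $B\sqrt A$, for some constant $B>0$.

Let $E$ be the event that $|t_j-x_j|\le r_j:=(N+1)B\sqrt{A\kappa_j}$ for all $j$. By (4), $r_j=o(x_j)$. Define $\hat\psi_i=(t_i-x_i)/\sqrt{\kappa_i}$ on $E$, and $\hat\psi_i=0$ off $E$. Under $\mu'$, Proposition 2(ii) gives, uniformly,
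$$D(t)\ge\frac\lambda2\sum_i(\hat\psi_i-\psi_i(z))^2-o(\lambda A).\tag{16}$$
On $E$ this is the quadratic expansion. Off $E$, some $G_j(t_j)$ is at least $(1-o(1))\lambda N^2B^2A/2$, whereas $\sum_i\psi_i(z)^2\le NB^2A$.

The estimators $\hat\psi_i$ can be computed from the first $\lfloor x_j+r_j\rfloor$ reductions of each consumer $j$. To do so, simulate the algorithm, and output zero if it asks for more. The Fisher information of these samples about $u$ is diagonal, with entries
$$\frac{\lfloor x_j+r_j\rfloor\,\sigma_j^2}{x_j\,\mu_j'(1-\mu_j')}=1+o(1).$$
Apply (F3) to each term of (16). The regret averaged over $u$ is at least $(1-o(1))Q/(1+\pi^2/H^2)$, and so is its supremum. □

## V. Examples

Suppose $\mu_1>\mu_2$, and let $f$ be smooth with $\epsilon(x)\to0$. Then $x_1\sim T$, while $x_i=o(T)$ and $p_i\to0$ for $i\ge2$. The first term of (3) is $O(\lambda\sum_{j\ge2}\kappa_j/x_1)=o(\lambda A)$. Therefore
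$$R(T,\mu)\sim\sum_{i\ge2}\frac{\sigma_i^2f(x_i)}{2\mu_i\,\epsilon(x_i)}.$$
This gives the last three rows of Table I. The first row comes directly from (3), with $\mu_{sum}=\sum_j\mu_j$.

**TABLE I. Asymptotically optimal regret**

| $f(n)$ for large $n$ | $R(T,\mu)$ to first order |
|---|---|
| $1/n$ | $\dfrac1{2T}\displaystyle\sum_i\frac{\sigma_i^2(\mu_{sum}-\mu_i)}{\mu_i^2}$ |
| $(\log n)^{-\gamma}$, $\gamma>0$ | $\dfrac{(\log T)^{1-\gamma}}{2\gamma}\displaystyle\sum_{i\ge2}\frac{\sigma_i^2}{\mu_i}\Big(\frac{\mu_i}{\mu_1}\Big)^{(1-\gamma)/\gamma}$ |
| $1/\log n$ | $\displaystyle\sum_{i\ge2}\frac{\sigma_i^2}{2\mu_i}$ |
| $1/\log\log n$ | $\displaystyle\sum_{i\ge2}\frac{\sigma_i^2}{2\mu_i}(\log T)^{\mu_i/\mu_1}$ |

**Remark 1.** More fatigue can make learning more expensive, even though it shrinks the rewards. If $\gamma<1-\mu_2/\mu_1$, the curve $(\log n)^{-\gamma}$ has regret of larger order than $1/\log\log n$. Likewise, learning is free under $(\log n)^{-5/4}$. It is not free under the eventually smaller staircase that equals $3^{-k}$ on the $k$-th block of Corollary 1(iv).

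## VI. Conclusion

The vanishing regret found in [1] persists for regular fatigue curves that decay faster than $1/\log n$, and for no curve that fails to do so. The functional $\Phi_\rho$ decides all remaining cases. For smooth curves, the optimal regret is set by the elasticity of the curve at the optimal allocation.

These results keep $N$ fixed, allow one call per step, and assume that the curve and a positive lower bound on the means are known. The two bounds of Theorem 1 use different values of $\rho$ and different horizons. They settle when the regret vanishes, but its exact order at each horizon for irregular curves remains open.
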